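\documentclass[onecolumn]{autart}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\roa}{\mathcal{R}}
\newcommand{\croa}{\mathcal{R}_{\C}}
\newcommand{\El}{\mathcal{E}}
\newcommand{\trans}{^{\mathsf T}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\begin{frontmatter}

\title{Ellipsoids in the Complex Region of Attraction\\ of Quadratic Systems: Beyond Petersen's Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Region of Attraction \sep Quadratic-Bilinear Systems \sep Petersen's Lemma \sep Randomized Algorithms \sep Geodesic Convexity
\end{keyword}

\begin{abstract}
Scalable estimates of the region of attraction (ROA) of a quadratic system, including those based on Petersen's Lemma, carry no guarantee relative to the ROA itself. We obtain one by allowing complex states. Call an ellipsoid safe if its complex trajectories stay within a bound $M$ under disturbances of size $\mu$. For systems with $n$ states and a Hurwitz linear part, we give a randomized algorithm that, with high probability, returns an ellipsoid lying entirely in the ROA whose geometric-mean radius is within a factor $O(\sqrt n)$ of that of the largest safe ellipsoid. The latter need not be a Lyapunov sublevel set. In exact arithmetic, the cost is polynomial in $n$, in a stiffness ratio that grows linearly with $M$, and in the logarithm of $1/\mu$. Relative to Petersen ellipsoids whose size and decay rate are compatible with $M$ and $\mu$, only the square root of a logarithm is lost. A prescribed ellipsoid can be verified, with similar factors, by a number of power-series simulations that depends only on the confidence level. With real in place of complex safety, this verification problem is NP-hard for every polynomial factor. We also show that, for polynomially bounded data, a Petersen ellipsoid covers at most a fraction $n^{-n/4+o(n)}$ of the volume of the real ROA.
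\end{abstract}

\end{frontmatter}

\section{Introduction}

Shear flows, reaction networks and many reduced-order models are described by quadratic-bilinear (QB) systems, which become quadratic systems under linear state feedback. A basic question about a stable equilibrium of such a model is how large a perturbation it can recover from. A useful estimate of this region of attraction (ROA) should be computable when the state dimension $n$ is large, and one would like to know how conservative it is.

Most methods use a quadratic Lyapunov function. Conditions on the vertices of a polytope~\cite{Amato} grow exponentially with $n$. Norm bounds for a fixed Lyapunov weight~\cite{Kramer,CaiZardini} and quadratic constraints~\cite{Kalur,Liao} scale better. Enayati Kafshgarkolaei and Hemati~\cite{EH} used Petersen's Lemma~\cite{Petersen} to obtain a linear matrix inequality (LMI) in which the Lyapunov function is a variable, and solved it for $n=200$. Finding the best quadratic Lyapunov function is a nonconvex problem~\cite{Chesi}, and even the best one can be arbitrarily conservative (Section~\ref{sec:ex1}). Sum-of-squares hierarchies converge to the ROA~\cite{JonesPeet}, but only as their degree grows. Among sampling methods, the trajectory count in~\cite{Siegelmann} is exponential in $n$, while~\cite{Zanotta} tests a candidate Lyapunov function statistically. We know of no earlier method with cost polynomial in $n$ and a guarantee stated in terms of trajectories rather than certificates.

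Our starting point is that the LMI of~\cite{EH} proves more than it was designed to. It certifies convergence for complex states, and even for matrix-valued states. We therefore take the complex ROA as the target and dispense with Lyapunov functions. Our main result, Theorem~\ref{thm:main}, is an algorithm whose ellipsoid is within a factor $O(\sqrt n)$ in radius of the largest ellipsoid with robustly bounded complex trajectories. Its cost is polynomial in $n$, a stiffness ratio and the logarithm of the robustness margin. Three further results accompany it.
\begin{enumerate}
\item A prescribed ellipsoid can be verified with error probability $\delta$ from $\lceil e\ln(1/\delta)\rceil$ simulations of a truncated Volterra series. Against Petersen ellipsoids with a decay margin, this test loses only the square root of a logarithm (Corollary~\ref{cor:test}).
\item Petersen ellipsoids with such a margin are always conservative in high dimension. Almost all of their dilation by about $n^{1/4}$ lies in the real ROA (Corollary~\ref{cor:volume}).
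\item The passage to complex states is essential, since the real verification problem is NP-hard for every polynomial gap (Theorem~\ref{thm:hard}).
\end{enumerate}
Error probabilities refer only to the random numbers drawn by the algorithm. What is certified is the convergence of \emph{every} initial state in the ellipsoid.

Several ingredients are borrowed. The test is a nonlinear analogue of Dixon's randomized norm bound~\cite{Dixon}. Lemma~\ref{lem:polya} is a Gaussian form of P\'olya's inequality, of a kind familiar in pluripotential theory~\cite{Alexander,BJZ}. Convergence bounds for Volterra series appear in~\cite{Helie}, and Lemma~\ref{lem:finite} is a shadowing argument in the spirit of~\cite{HYG}. The shift matrices in Lemma~\ref{lem:coef} are those of~\cite{Popescu}. Maximal ellipsoids in pseudoconvex domains were studied by Lempert~\cite{Lempert}, and our shape update has the form of a natural evolution strategy~\cite{xNES}.

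\section{Background and Preliminaries}

This section fixes the class of systems, defines the two families of ellipsoids against which we compare, and records a Gaussian inequality. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\|\cdot\|_r$ for the $L^r$ norm of a random variable.

\subsection{Quadratic-Bilinear Systems}

Under feedback $u=Kx$, the QB system $\dot x=Ax+H(x\otimes x)+\sum_jD_jxu_j+Bu$ is quadratic, with coefficients $A+BK$ and $H+[D_1\ D_2\ \cdots](K\otimes I)$. We therefore consider
\begin{equation}\label{eq:sys}
\dot x=f(x):=Ax+H(x\otimes x),\qquad A\in\R^{n\times n},\quad 0\ne H\in\R^{n\times n^2},
\end{equation}
with no symmetry assumed of $H$. Throughout, $A$ is Hurwitz and $\|e^{At}\|\le\kappa e^{-\alpha t}$ for $t\ge0$, where $\alpha>0$. Then $\kappa\ge1$ and $\alpha\le\|A\|$. The numbers $\kappa$, $\alpha$, $\|A\|$ and $\|H\|$ are part of the data, and $\mathrm{nnz}$ denotes the number of nonzero entries of $A$ and $H$. Costs are counted in exact arithmetic, with Gaussian samples and elementary functions at unit cost.

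\subsection{The Complex Region of Attraction}

Let $\phi(t,z)$ be the solution of~\eqref{eq:sys} from $z\in\C^n$, with $t$ real. It is holomorphic in $z$ on the open set where it exists. The complex ROA is
\[
\croa=\{z\in\C^n:\ \phi(t,z)\to0\text{ as }t\to\infty\},
\]
and the usual ROA is $\roa=\croa\cap\R^n$. For real $P\succeq0$, put
\[
\El(P)=\{P^{1/2}u:\ u\in\C^n,\ |u|\le1\},\qquad v(P)=(\det P)^{1/(2n)}.
\]
Thus $v(P)$ is the geometric mean of the semi-axes. If $\El(P)\subseteq\croa$, then the real ellipsoid with the same semi-axes lies in $\roa$.

Let $r_0=\alpha/(4\kappa^2\|H\|)$. Fix a state bound $M\ge r_0$ and a margin $0<\mu\le\alpha r_0/(4\kappa)$. For $P\succ0$, we call $\El(P)$ \emph{safe} if every solution of
\begin{equation}\label{eq:dist}
\dot x=f(x)+d(t),\qquad |d(t)|\le\mu,
\end{equation}
with $x(0)\in\El(P)$ and piecewise continuous complex $d$ satisfies $|x(t)|\le M$ for all $t\ge0$. A safe ellipsoid need not be invariant.

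\begin{lem}\label{lem:local}
If $|z|\le r_0$, then $|\phi(t,z)|\le2\kappa r_0e^{-\alpha t}$ for all $t\ge0$. The ball of radius $r_0/(2\kappa)$ is safe.
\end{lem}
\begin{pf}
If the first bound holds on $[0,t]$, variation of constants gives
$|\phi(t,z)|<(\kappa r_0+4\kappa^3\|H\|r_0^2/\alpha)e^{-\alpha t}=2\kappa r_0e^{-\alpha t}$. If a solution of~\eqref{eq:dist} from the smaller ball satisfies $|x|\le r_0$ on $[0,t]$, then $|x(t)|<r_0/2+\kappa(\|H\|r_0^2+\mu)/\alpha\le r_0$. Both claims follow by continuity. \qed
\end{pf}

By compactness, Gr\"onwall's inequality and Lemma~\ref{lem:local}, every ellipsoid contained in $\croa$ is safe once $M$ is large and $\mu$ is small.

\subsection{Petersen Ellipsoids}

We call $\El(P)$, $P\succ0$, a \emph{Petersen ellipsoid} if for some real $S\succ0$ and $\beta>0$,
\begin{equation}\label{eq:pet}
AP+PA\trans+H(S\otimes P)H\trans+PS^{-1}P+\beta P\preceq0 .
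\end{equation}
It is \emph{admissible} if also $\tr P\le M^2$ and $\beta^2\lambda_{\min}(P)>4\mu^2$. Again, this holds once $M$ is large and $\mu$ is small.

The choice $S=\varepsilon I$ gives the analysis LMI of~\cite{EH} with decay rate $\beta$. The synthesis condition derived in the proof of~\cite[Theorem~1]{EH} implies~\eqref{eq:pet} for the closed loop with $S=\varepsilon(I+K\trans K)^{-1}$, because $[I;K]\,S\,[I;K]\trans\preceq\varepsilon I$. Our comparisons hold for all matrix multipliers $S$ at once.

\subsection{A Gaussian Inequality}

A standard complex Gaussian vector $g\in\C^D$ has density $\pi^{-D}e^{-|g|^2}$. Gaussian concentration gives $\Prob(|g|>\sqrt D+s)\le e^{-s^2}$. P\'olya's inequality~\cite[Chapter~5]{Ransford} states that if $p$ is a monic polynomial of degree $k\ge1$ in one complex variable, then $\{|p|\le t^k\}$ has area at most $\pi t^2$.

\begin{lem}\label{lem:polya}
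Let $\psi=\max_i|p_i|^{1/k_i}$, where the $p_i$ are finitely many homogeneous polynomial maps on $\C^D$ of degrees $k_i\ge1$, not all zero. Let $\bar\psi=\max_{|u|\le1}\psi(u)$. Then
$\Prob(\psi(g)\le t\bar\psi)\le1-e^{-t^2}$ for all $t>0$.
\end{lem}
\begin{pf}
Choose $i$ and a unit vector $u$ with $|p_i(u)|=\bar\psi^{k_i}$. Write $g=\omega u+g_\perp$, where $\omega$ is a standard complex Gaussian scalar independent of $g_\perp$. For fixed $g_\perp$, the polynomial $p(\omega)=p_i(u)^*p_i(\omega u+g_\perp)/|p_i(u)|^2$ is monic of degree $k_i$, and $\psi(g)\le t\bar\psi$ implies $|p(\omega)|\le t^{k_i}$. So $\omega$ lies in a set of area at most $\pi t^2$. Among such sets the centered disc has the largest Gaussian measure, namely $1-e^{-t^2}$. \qed
\end{pf}

\section{Certification and Optimization of Ellipsoids in the Complex Region of Attraction}

We have three aims in this section: (i)~to construct a finite test for $\El(P)\subseteq\croa$, (ii)~to bound its conservatism, and (iii)~to optimize $P$ globally. We then show that the real counterpart of the test is intractable.

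\subsection{A Finite Test}

Fix $\theta\in[\frac12,1)$ and put
\[
\eta=1-\theta,\quad R=\frac M\eta,\quad L=\|A\|+\|H\|R,\quad \tau=\frac1{2L},\quad
J=\Big\lceil\frac{\ln(2\kappa)+\eta^{-1}\ln^2(R/r_0)}{\alpha\tau}\Big\rceil .
\]
For an integer order $q\ge1$, put
\[
\bar\rho=\frac{\mu}{14L},\qquad \rho_{\max}=\frac{\bar\rho}{4\sqrt{nJq}},\qquad \rho_{\min}=\frac{12R\sqrt J\,\theta^q}{\eta^2}.
\]
We always take $q$ large enough that $\rho_{\min}\le\rho_{\max}$. Since $\mu\le LR/4$ and $\theta\ge\frac12$, this implies
\begin{equation}\label{eq:q}
R2^{-q}\le\bar\rho\le R/2,\qquad J+1\le e^q,\qquad q\ge8 .
\end{equation}

Let $F$ be one step of the Taylor integrator of order $q$:
\[
F(x)=\sum_{i=0}^q\tau^ic_i,\qquad c_0=x,\qquad (i+1)c_{i+1}=Ac_i+\sum_{l=0}^iH(c_l\otimes c_{i-l}).
\]
If $|x|\le R$, induction gives $|c_i|\le RL^i$ for all $i$. Hence
\begin{equation}\label{eq:step}
|\phi(t,x)|\le2R\quad(0\le t\le\tau),\qquad |F(x)|\le2R,\qquad |F(x)-\phi(\tau,x)|\le R2^{-q}.
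\end{equation}
For an initial state $z$ and kicks $w=(w_1,\dots,w_J)\in\C^{nJ}$, consider
\begin{equation}\label{eq:rec}
x_0=z,\qquad x_j=F(x_{j-1})+w_j\quad(1\le j\le J).
\end{equation}
Each $x_j$ is a polynomial in $(z,w)$ without constant term. Let $x_{j,k}$ be its homogeneous part of degree $k$, that is, its $k$th Volterra term, and define
\[
\psi(z,w)=\max_{0\le j\le J,\ 1\le k\le q}\big(|x_{j,k}(z,w)|/M\big)^{1/k}.
\]
Then $\psi(\zeta z,\zeta w)=|\zeta|\psi(z,w)$ for $\zeta\in\C$. To evaluate $\psi$, carry out~\eqref{eq:rec} on $(\zeta z,\zeta w)$ with power series in $\zeta$ truncated after degree $q$. This takes $O(Jq^4\,\mathrm{nnz})$ operations.

A \emph{run with parameters $(\Sigma,\rho)$} draws a standard complex Gaussian $g=(g_0,g')\in\C^n\times\C^{nJ}$ and evaluates $\psi(\Sigma^{1/2}g_0,\rho g')$. It \emph{passes} if this value is at most one.

The next lemma shows that $q$ Volterra terms suffice to prove convergence. The kicks absorb the truncation and integration errors, so these errors are never amplified by the dynamics. This is why a logarithmic order is enough.

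\begin{lem}\label{lem:finite}
Let $\Sigma\succeq0$ and $\rho\ge\rho_{\min}$. If $\psi(\Sigma^{1/2}u_0,\rho u')\le1$ for all $u=(u_0,u')$ with $|u|\le1$, then $\theta^4\El(\Sigma)\subseteq\croa$.
\end{lem}
\begin{pf}
Write $u'=(u_1,\dots,u_J)$ and $\hat x_j(u)=\sum_{k=1}^qx_{j,k}(\Sigma^{1/2}u_0,\rho u')$. The $k$th term has norm at most $M|u|^k$, so $|\hat x_j|\le R$ for $|u|\le\theta$. For $j\ge1$, $\hat x_j-\rho u_j$ is the part of degree at most $q$ of the polynomial $F(\hat x_{j-1}(u))$. This polynomial is bounded by $2R$ for $|u|\le\theta$. By Cauchy's estimate, its part of degree $k$ is bounded by $2R\theta^k$ for $|u|\le\theta^2$. Summing over $k>q$ and using~\eqref{eq:step}, we obtain
\[
\hat x_j=\phi(\tau,\hat x_{j-1})+\rho u_j+\Delta_j(u),\qquad |\Delta_j(u)|\le\frac{3R\theta^q}\eta\le\frac{\eta\rho}{4\sqrt J}\qquad(|u|\le\theta^2),
\]
with $\Delta_j$ continuous.

Fix $|u_0|\le\theta^3$. If $|u'|\le\eta/4$, then $|u|^2\le\theta^6+\theta^4(1-\theta^2)=\theta^4$. Hence $u'\mapsto-\Delta(u_0,u')/\rho$ maps the ball $|u'|\le\eta/4$ into itself. At a fixed point, which exists by Brouwer's theorem, $\hat x_j=\phi(\tau,\hat x_{j-1})$ for all $j$. Thus $\phi(J\tau,z)$ exists and has norm at most $R$ for every $z\in\theta^3\El(\Sigma)$.

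Fix such a $z$ and let $\Lambda=\ln(R/r_0)$. The map $\zeta\mapsto\phi(J\tau,\zeta z)$ is holomorphic and bounded by $R$ on the closed unit disc. Since $|z|\le R$, Lemma~\ref{lem:local} and the choice of $J$ bound it by $Re^{-\Lambda^2/\eta}$ on the circle $|\zeta|=e^{-\Lambda}\le\frac12$. Hadamard's three-circle theorem gives
\[
|\phi(J\tau,\theta z)|\le R\exp\Big(-\frac{\Lambda^2}\eta\cdot\frac{\ln(1/\theta)}\Lambda\Big)\le Re^{-\Lambda}=r_0 .
\]
So $\theta z\in\croa$ by Lemma~\ref{lem:local}. \qed
\end{pf}

\begin{theorem}\label{thm:sound}
Let $\Sigma\succeq0$, $\rho\ge\rho_{\min}$ and $\ell\ge1$. If a run with parameters $(\Sigma,\rho)$ passes with probability greater than $1-e^{-\ell}$, then $\theta^4\sqrt\ell\,\El(\Sigma)\subseteq\croa$.
\end{theorem}
\begin{pf}
Apply Lemma~\ref{lem:polya} to $u\mapsto\psi(\Sigma^{1/2}u_0,\rho u')$ with $t=1/\bar\psi$. It gives $\sqrt\ell\,\bar\psi<1$, so Lemma~\ref{lem:finite} applies to $(\ell\Sigma,\sqrt\ell\rho)$. \qed
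\end{pf}

\subsection{Conservatism of the Test and of Petersen's Lemma}

We first relate kicks to disturbances:
\begin{equation}\label{eq:join}
\text{if $|x|\le R$ and $|w|\le\bar\rho$, a solution of \eqref{eq:dist} joins $x$ to $F(x)+w$ in time $\tau$.}
\end{equation}
Indeed, $b=F(x)+w-\phi(\tau,x)$ satisfies $|b|\le2\bar\rho\le R$ by~\eqref{eq:q} and~\eqref{eq:step}. The path $\phi(t,x)+(t/\tau)b$ requires a disturbance of norm at most $|b|/\tau+(\|A\|+5R\|H\|)|b|\le7L|b|\le\mu$.

The next lemma uses the validity of~\eqref{eq:pet} for matrix-valued states. It shows that Petersen's Lemma bounds the Frobenius norms of the Volterra kernels, which is much more than a bound on their values.

\begin{lem}\label{lem:coef}
Let $\El(P)$ be an admissible Petersen ellipsoid. For $j\le J$ and $k\le q$, the $i$th entry of $x_{j,k}(P^{1/2}u_0,\bar\rho u')$ can be written as $c\trans u^{\otimes k}$ with $|c|^2\le P_{ii}$.
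\end{lem}
\begin{pf}
Let the state $X$ be a block column of $n$ square matrices $X_i$, with the spectral norm. A constant matrix $C$ acts on block columns as $C\otimes I$. Replace $x\otimes y$ by $X\odot Y=(I_n\otimes Y)X$, whose blocks are $Y_lX_i$. Since $\|X\odot Y\|\le\|X\|\|Y\|$, both~\eqref{eq:step} and~\eqref{eq:join} remain valid.

Put $Q=P^{-1}$, $V=X^*QX$ and $W=X\odot X$. Completing a square gives
\[
X^*QHW+W^*H\trans QX\preceq X^*QH(S\otimes P)H\trans QX+W^*(S^{-1}\otimes Q)W .
\]
The last term equals $X^*(S^{-1}\otimes V)X$, which is at most $X^*S^{-1}X$ while $V\preceq I$. Multiplying~\eqref{eq:pet} by $Q$ on both sides, we find that along~\eqref{eq:dist}, while $V\preceq I$,
\[
\dot V\preceq-\beta V+X^*Qd+d^*QX\preceq-\frac\beta2V+\frac{2\mu^2}{\beta\lambda_{\min}(P)}I .
\]
By admissibility, $V(0)\prec I$ implies $V(t)\prec I$ for all $t$. In that case $\|X_i\|^2\le P_{ii}$ and $\|X\|\le M$. By~\eqref{eq:join} and induction, the same bounds hold along~\eqref{eq:rec} when the kicks have norm at most $\bar\rho$.

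With $z=P^{1/2}u_0$ and $w=\bar\rho u'$, the $i$th block of the $j$th iterate is a noncommutative polynomial in the $n(J+1)$ entries of $u$. Let $c$ list its coefficients of degree $k$. For scalar $u$, its part of degree $k$ is $c\trans u^{\otimes k}$.

Take an orthonormal basis indexed by the words of length at most $q$ in $n(J+1)$ letters. Let $Z_a$ delete a leading letter $a$ and annihilate all other words, so that $\sum_aZ_a^*Z_a\preceq I$. Substitute $tZ_a$, with $0<t<1$, for the $a$th entry of $u$. Then $V(0)\prec I$ and the kicks have norm at most $\bar\rho$, so the value of the polynomial has norm at most $P_{ii}^{1/2}$. Apply its adjoint to the empty word. Distinct monomials of degree at most $q$ produce distinct basis vectors, and longer monomials produce zero. Hence $t^{2k}|c|^2\le P_{ii}$. Let $t\to1$. \qed
\end{pf}

\begin{theorem}\label{thm:complete}
Let $s\ge1$ and $0<\rho\le\rho_{\max}/s$. A run with parameters $(\Sigma,\rho)$ fails with probability at most $2e^{-s^2}$ in each of the following cases:
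\begin{enumerate}
\item[(a)] $\El(P)$ is safe and $\Sigma\preceq P/(\sqrt n+s)^2$;
\item[(b)] $\El(P)$ is an admissible Petersen ellipsoid and $\Sigma\preceq P/(9q+3s^2)$.
\end{enumerate}
\end{theorem}
\begin{pf}
(a) With probability at least $1-2e^{-s^2}$, we have $|g_0|\le\sqrt n+s$ and $|g'|\le\sqrt{nJ}+s$. Then $z=\Sigma^{1/2}g_0\in\El(P)$, and $w=\rho g'$ satisfies $|w|\le\bar\rho$. By~\eqref{eq:join} and induction, $|x_j(\zeta z,\zeta w)|\le M$ for all $j$ and $|\zeta|\le1$. Cauchy's estimate gives $|x_{j,k}(z,w)|\le M$.

(b) Let $\nu=9q+3s^2$. The linear map $g\mapsto u=(P^{-1/2}\Sigma^{1/2}g_0,\rho g'/\bar\rho)$ has norm at most $\nu^{-1/2}$. By Lemma~\ref{lem:coef}, the $i$th entry of $x_{j,k}$ equals $c\trans g^{\otimes k}$ with $|c|^2\le\nu^{-k}P_{ii}$. Wick's formula writes $\E|c\trans g^{\otimes k}|^2$ as a sum of $k!$ inner products of $c$ with permuted copies of itself, so it is at most $k!|c|^2$. Apply this bound to $c^{\otimes m}$ and sum over $i$ by Minkowski's inequality:
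\[
\E|x_{j,k}|^{2m}\le(km/\nu)^{km}(\tr P)^m\le(km/\nu)^{km}M^{2m}.
\]
Choose the integer $m$ with $2q+s^2\le km\le3q+s^2$. Markov's inequality gives $\Prob(|x_{j,k}|>M)\le e^{-2q-s^2}$. There are $(J+1)q\le e^{2q}$ pairs $(j,k)$. \qed
\end{pf}

From now on $\theta=\frac12$, so $L=\|A\|+2\|H\|M$. Costs are governed by the \emph{stiffness ratio} $L/\alpha$ and by
\[
\lambda=\ln(nLM/\mu).
\]
Both $4\kappa M/r_0$ and $L/\alpha$ are at most $LM/\mu$. Hence $J=O(\lambda^2L/\alpha)$, and for $t\ge1$ the least $q$ with $\rho_{\min}\le\rho_{\max}/t$ is $O(\lambda+\ln t)$. Below, $C$ denotes absolute constants.

\begin{corollary}\label{cor:test}
Let $\hat P\succ0$, $0<\delta\le\frac12$ and $\lambda_\delta=\lambda+\ln(1/\delta)$. There is a test consisting of $N=\lceil e\ln(1/\delta)\rceil$ runs, with total cost $O(\mathrm{nnz}\,(L/\alpha)\lambda_\delta^7)$, such that:
\begin{enumerate}
\item[(a)] if $\El(\hat P)\not\subseteq\croa$, it accepts with probability at most $\delta$;
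\item[(b)] if $C\sqrt{n+\ln(1/\delta)}\,\El(\hat P)$ is safe, or if $C\sqrt{\lambda_\delta}\,\El(\hat P)$ lies in an admissible Petersen ellipsoid, it accepts with probability at least $1-\delta$.
\end{enumerate}
\end{corollary}
\begin{pf}
Let $s^2=\ln(2N/\delta)$ and take the least $q$ with $\rho_{\min}\le\rho_{\max}/s$. Accept if $N$ independent runs with parameters $(256\hat P,\rho_{\min})$ all pass. In case~(a), Theorem~\ref{thm:sound} with $\ell=1$ bounds the acceptance probability by $(1-1/e)^N\le\delta$. Case~(b) follows from Theorem~\ref{thm:complete} and a union bound. \qed
\end{pf}

The test does not need to know the Petersen ellipsoid in~(b). The same lemmas also have a deterministic consequence for the real ROA.

\begin{corollary}\label{cor:volume}
Let $\El(P)$ be an admissible Petersen ellipsoid, and let $q\le n$ satisfy $\rho_{\min}\le\rho_{\max}$. Put $\gamma=(n/q)^{1/4}/640$. Then all but a fraction $8e^{-q}$ of the volume of $\gamma\El(P)\cap\R^n$ lies in $\roa$. In particular, if $LM/\mu$ is bounded by a polynomial in $n$, then
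\[
\operatorname{vol}(\El(P)\cap\R^n)\le n^{-n/4+o(n)}\operatorname{vol}(\roa).
\]
\end{corollary}
\begin{pf}
Let $\xi\in\R^n$ be a real standard Gaussian independent of $g'$, and let $\sigma=(nq)^{-1/4}/10$. Fix a complex $|\zeta|\le\sigma$, put $u=(\zeta\xi,\rho_{\max}g'/\bar\rho)$, and let $\tilde u$ be an independent copy of $u$. For an integer $r\le4q$, the Gaussian moment formulas give
\[
\|\tilde u^*u\|_{2r}\le\sigma^2\sqrt{r(n+2r)}+\frac{\sqrt{r(nJ+r)}}{16nJq}\le0.06+0.28<\frac1e .
\]
The matrix $\E[u^{\otimes r}(u^{\otimes r})^*]$ has Frobenius norm $\|\tilde u^*u\|_{2r}^r\le e^{-r}$. Take $r=km\in[3q,4q]$. As in Theorem~\ref{thm:complete}(b), Lemma~\ref{lem:coef} gives $\E|x_{j,k}|^{2m}\le e^{-3q}M^{2m}$, and therefore
\[
\Prob\big(\psi(\zeta P^{1/2}\xi,\rho_{\max}g')>1\big)\le e^{-q}.
\]
Let $z=\frac\sigma2P^{1/2}\xi$. A run with parameters $(zz\trans,\rho_{\max})$ starts from $\omega z$, where $\omega$ is a standard complex Gaussian scalar, and $\Prob(|\omega|>2)=e^{-4}$. By Fubini's theorem and Markov's inequality, for $\xi$ outside a set of probability $4e^{-q}$ this run fails with probability at most $\frac14+e^{-4}<1/e$. For such $\xi$, Theorem~\ref{thm:sound} places the segment from $0$ to $z/16$ in $\roa$.

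The direction of $\xi$ is uniform and independent of $|\xi|$. Since $n\ge8$, Chebyshev's inequality gives $\Prob(|\xi|\ge\sqrt n/2)\ge\frac12$. So the segment from $0$ to $\gamma P^{1/2}\xi/|\xi|$ lies in $\roa$ for all but a fraction $8e^{-q}$ of directions. For the last claim, take $q=O(\ln n)$. \qed
\end{pf}

\subsection{Global Optimization of the Ellipsoid}

It remains to choose the shape of the ellipsoid. The expected logarithm of $\psi$ turns out to be convex along the geodesics of the positive definite cone, and this leads to our main result.

\begin{theorem}\label{thm:main}
Let $A$ be Hurwitz, $M\ge r_0$, $0<\mu\le\alpha r_0/(4\kappa)$ and $0<\delta\le\frac12$. There is a randomized algorithm that, with probability at least $1-\delta$, returns $\hat P\succ0$ such that $\El(\hat P)\subseteq\croa$ and
\begin{align*}
v(\hat P)&\ge\frac{v(P)}{C\sqrt n}&&\text{for every safe ellipsoid }\El(P),\\
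v(\hat P)&\ge\frac{v(P)}{C\sqrt\lambda}&&\text{for every admissible Petersen ellipsoid }\El(P).
\end{align*}
The number of runs and of $n\times n$ matrix operations (including exponentials) is polynomial in $n$, $\lambda$ and $\ln(1/\delta)$. Each run costs $O(\mathrm{nnz}\,(L/\alpha)\lambda^6)$ operations.
\end{theorem}

\begin{pf}
Let $G_0=1+\frac12\ln(4\kappa\sqrt nM/r_0)=O(\lambda)$. Take the least $q$ with $\rho_{\min}\le e^{-2G_0-2}\rho_{\max}$, so that $q=O(\lambda)$, and set $\rho=\rho_{\max}$. For $\Sigma=TT\trans$ with $T$ real and invertible, define
\[
U_T(g)=\max\{0,\ln\psi(Tg_0,\rho g')\},\qquad a(\Sigma)=\E\,U_T(g),\qquad G(\Sigma)=a(\Sigma)-\tfrac12\ln\frac{v(\Sigma)}M .
\]
We minimize $G$ to within one and then rescale.

\emph{Step 1: comparison points.} Let $\Sigma_*=P/(4n)$ if $\El(P)$ is safe, or $\Sigma_*=P/(12q)$ if it is an admissible Petersen ellipsoid. For $s\ge1$, the event $\psi(\Sigma_*^{1/2}g_0,\rho g')>s$ is the failure of a run with parameters $(\Sigma_*/s^2,\rho/s)$. Theorem~\ref{thm:complete} gives $a(\Sigma_*)\le\int_1^\infty2e^{-s^2}ds/s<1$. In particular, by Lemma~\ref{lem:local}, $\Sigma_0=r_0^2I/(16\kappa^2n)$ satisfies $G(\Sigma_0)\le G_0$.

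\emph{Step 2: concentration.} Let $\bar\psi=\max_{|u|\le1}\psi(Tu_0,\rho u')$, $D=n(J+1)$ and $\chi=\ln(\psi(Tg_0,\rho g')/\bar\psi)$. Then $\chi\le\ln|g|\le\frac12\ln D+|g|/\sqrt D$. Lemma~\ref{lem:polya} gives $\Prob(\chi\le-t)\le e^{-2t}$. Hence, uniformly in $T$,
\begin{equation}\label{eq:conc}
\ln\bar\psi\le a(\Sigma)+\tfrac12,\qquad \|U_T-\max\{0,\ln\bar\psi\}\|_4\le\|\chi\|_4\le\sigma:=3+\tfrac12\ln D=O(\lambda).
\end{equation}

\emph{Step 3: convexity and smoothness.} Let $Y$ be real symmetric. For each $g$, the function $t\mapsto U_T(e^{tY/2}g_0,g')$ is subharmonic on $\C$, because the logarithm of the norm of a holomorphic map is subharmonic. Its expectation is continuous and subharmonic. The expectation does not depend on $\operatorname{Im}t$, because $e^{i\omega Y}$ is unitary for real $\omega$. It is therefore convex in real $t$, where it equals $a(Te^{tY}T\trans)$.

A change of variables gives
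\[
a(Te^{tY}T\trans)=\E\big[U_T(g)\exp\big(-t\tr Y+g_0^*(I-e^{-tY})g_0\big)\big].
\]
The first two derivatives of the exponential factor at $t=0$ are $W_1=g_0^*Yg_0-\tr Y$ and $W_2=W_1^2-g_0^*Y^2g_0$. Both have mean zero. Diagonalizing $Y$ shows that $\E W_1^4=3\|Y\|_F^4+6\tr Y^4\le9\|Y\|_F^4$ and $\|g_0^*Y^2g_0\|_2\le\sqrt2\|Y\|_F^2$. By~\eqref{eq:conc}, $|\E[U_TW_2]|\le5\sigma\|Y\|_F^2$. Replacing $T$ by $Te^{tY/2}$ gives the same bound on the second derivative at every $t$. Since $\ln v(Te^{tY}T\trans)$ is affine in $t$, we obtain
\begin{equation}\label{eq:convex}
0\le G(Te^YT\trans)-G(\Sigma)-\tr(\nabla Y)\le\tfrac52\sigma\|Y\|_F^2,\qquad
\nabla:=\E\big[U_T(g)(\operatorname{Re}g_0g_0^*-I)\big]-\frac I{4n}.
\end{equation}

\emph{Step 4: the sublevel set is bounded.} Let $Me^{b_1},\dots,Me^{b_n}$ be the semi-axes of $\El(\Sigma)$, so that $G=a-\sum_ib_i/(2n)$. Since $\psi(z,w)\ge|z|/M$, \eqref{eq:conc} gives $b_i\le a+\frac12$. Hence $G\ge a/2-\frac14\ge-\frac14$. If $G(\Sigma)\le G_0$, then
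\[
a\le2G_0+\tfrac12,\qquad b_i\le2G_0+1,\qquad\textstyle\sum_ib_i\ge-2nG_0,
\]
and so $\sum_i|b_i|\le8nG_0$. The formula $\operatorname{dist}(TT\trans,Te^YT\trans)=\|Y\|_F$ defines a metric~\cite[Chapter~6]{Bhatia}, and $\operatorname{dist}(\Sigma,M^2I)\le2\sum_i|b_i|$. Thus $\{G\le G_0\}$ has diameter at most $32nG_0$.

\emph{Step 5: descent.} Let $\epsilon=1/(96nG_0)$ and start from $T=\Sigma_0^{1/2}$. Compute a symmetric estimate $\hat\nabla$ with $\|\hat\nabla-\nabla\|_F\le\epsilon$. Stop if $\|\hat\nabla\|_F\le2\epsilon$. Otherwise replace $T$ by $T\exp(-\hat\nabla/(20\sigma))$ and repeat. At such a step $\tr(\nabla\hat\nabla)\ge\frac12\|\hat\nabla\|_F^2$, so by~\eqref{eq:convex} $G$ falls by at least $\epsilon^2/(10\sigma)$. There are at most $10\sigma(G_0+1)/\epsilon^2$ steps. At the end $\|\nabla\|_F\le3\epsilon$, and~\eqref{eq:convex} and Step~4 give
\begin{equation}\label{eq:opt}
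G(\Sigma)\le G(\Sigma')+1\qquad\text{for all }\Sigma'\succ0 .
\end{equation}
(This is immediate if $G(\Sigma')>G_0$.) Finally, compute $\hat a$ with $|\hat a-a(\Sigma)|\le\frac12$.

These estimates come from runs. If $\tilde g$ is an independent copy of $g$, then $(U_T(g)-U_T(\tilde g))(\operatorname{Re}g_0g_0^*-I)$ has mean $\nabla+I/(4n)$. By~\eqref{eq:conc}, its entries and $U_T(g)$ have variance $O(\sigma^2)$. A median of means estimates each to accuracy $\epsilon/n$, with failure probability $\delta'$, from $O(\sigma^2n^2\epsilon^{-2}\ln(1/\delta'))$ samples. Abort if the bound on the number of steps is exceeded, and choose $\delta'$ by a union bound so that all estimates are accurate with probability at least $1-\delta$.

\emph{Step 6: output.} Let $c=e^{-\hat a-1}$ and $\hat P=c^2\Sigma/256$. By~\eqref{eq:conc}, $c\bar\psi\le1$. By Step~4, $c\rho\ge e^{-2G_0-2}\rho\ge\rho_{\min}$. Lemma~\ref{lem:finite}, applied to $(c^2\Sigma,c\rho)$, gives $\El(\hat P)\subseteq\croa$. Since $a\ge0$, \eqref{eq:opt} and Step~1 give
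\[
\ln\frac{v(\hat P)}M\ge\ln\frac{v(\Sigma)}M-a(\Sigma)-5\ge-2G(\Sigma)-5\ge-2G(\Sigma_*)-7\ge\ln\frac{v(\Sigma_*)}M-9 .
\]
The two choices of $\Sigma_*$ yield the two bounds. \qed
\end{pf}

\begin{remark}
More runs reduce the gap in Corollary~\ref{cor:test}. With general $\theta$, $N=\lceil e^\ell\ln(1/\delta)\rceil$ and $s^2=\ln(2N/\delta)$, Theorems~\ref{thm:sound} and~\ref{thm:complete}(a) differ by the factor $(\sqrt n+s)/(\theta^4\sqrt\ell)$. This tends to one as $\ell\to\infty$ and $\theta\to1$.
\end{remark}

\begin{remark}
The complex ROA can be much smaller than the real one. For example, it does not benefit from the identity $x\trans H(x\otimes x)=0$ used in~\cite{Kalur}. Nothing is lost for balls when $H$ and the off-diagonal entries of $A$ are nonnegative. The entrywise modulus of a complex solution of~\eqref{eq:dist} is then dominated by a real solution, so a ball is safe over $\C$ exactly when it is safe over $\R$.
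\end{remark}

\subsection{Intractability of the Real Problem}

\begin{theorem}\label{thm:hard}
Fix an integer $k\ge1$. Consider systems~\eqref{eq:sys} with diagonal $A\preceq-I$ and integer coefficients bounded by a polynomial in $n$. It is NP-hard to distinguish between the following cases:
\begin{enumerate}
\item[(a)] there is a real equilibrium of norm $\sqrt2$;
\item[(b)] the real ball of radius $n^k$ lies in $\roa$, and its trajectories satisfy $|x(t)|\le2n^k$ under all real disturbances with $|d(t)|\le\frac13$.
\end{enumerate}
\end{theorem}
\begin{pf}
We reduce from positive one-in-three satisfiability~\cite{Schaefer}. The encoding follows~\cite{Ahmadi,Bhattacharjee}, and the coupling of $\xi$ with $y$ and the cross term in $V$ below appear in~\cite{Bhattacharjee}.

Let $\xi=(\xi_0,\xi_1,\dots)$. Let $p(\xi)=(\xi\trans C_i\xi)_i$ list the forms $\xi_a^2-\xi_0^2$ for the variables $a$ and $\xi_0(\xi_0+\xi_a+\xi_b+\xi_c)$ for the clauses $\{a,b,c\}$. Here $C_i$ is symmetric and $\|C_i\|\le2$. A satisfying assignment gives a unit vector with $p(\xi)=0$. If there is none, then
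\begin{equation}\label{eq:gap}
\xi_a^2\le3|p(\xi)|\qquad\text{for all $a\ge0$ and all real }\xi .
\end{equation}
Indeed, when $\xi_0\ne0$, each $\xi_a/\xi_0$ is within $|p|/\xi_0^2$ of a sign, and a clause violated by these signs gives $2\le4|p|/\xi_0^2$. So $\xi_0^2\le2|p|$ in all cases, and~\eqref{eq:gap} follows.

Let $x=(h,\xi,y)$ have dimension $n$. Put $M=2n^k$, $b=1/(16nM^2)$ and $\omega=72n^2/b$, and consider
\[
\dot h=-h+|\xi|^2,\qquad \dot\xi=(h-1)\xi-\omega\textstyle\sum_iy_iC_i\xi,\qquad \dot y=\omega(p(\xi)-y).
\]
A unit zero $\xi$ of $p$ gives the equilibrium $(1,\xi,0)$, which is case~(a). Otherwise let $V=|x|^2-b\,y\trans p(\xi)$. Then
\[
\dot V=-2h^2-2|\xi|^2-2\omega|y|^2-b\omega|p|^2+4h|\xi|^2+b(\omega-2h+2)y\trans p+2b\omega\big|\textstyle\sum_iy_iC_i\xi\big|^2 .
\]
We have $|\xi|^2\le3n|p|$ by~\eqref{eq:gap}, as well as $|p|\le2\sqrt n|\xi|^2$ and $|\sum_iy_iC_i\xi|\le2\sqrt n|y||\xi|$. On $|x|\le M$, the last three terms of $\dot V$ are therefore at most
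\[
h^2+\tfrac12b\omega|p|^2,\qquad \tfrac12b\omega|p|^2+2b\omega|y|^2,\qquad \tfrac12\omega|y|^2,
\]
respectively. So $\dot V\le-|x|^2$ there. Also $|V-|x|^2|\le|x|^2/16$ and $|\partial V/\partial x|\le3|x|$ there. With $|d|\le\frac13$, $V$ cannot increase while $1\le|x|\le M$. Solutions from $|x|\le n^k$ thus keep $V\le\frac{17}{16}n^{2k}$ and $|x|<M$, and they converge when $d=0$. This is case~(b). \qed
\end{pf}

For these systems $M$, $1/\mu$ and $L/\alpha$ can be taken polynomial in $n$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time test can therefore satisfy Corollary~\ref{cor:test} with $\roa$ and real safety in place of their complex versions, even if $\sqrt n$ is replaced by an arbitrary polynomial.

\section{Illustrative Examples}

The following examples are worked analytically.

\subsection{Local Stability Analysis: Three Scaling Laws in a Two-State System}\label{sec:ex1}

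For $\nu\ge1$, consider
\[
\dot x_1=-x_1+x_1x_2,\qquad \dot x_2=-\nu x_2+x_2^2 .
\]
Here $\roa=\{x_2<\nu\}$, so the largest centered ball in $\roa$ has radius $\nu$.

The LMI of~\cite{EH}, with symmetric $H$ as assumed there, forces $A+H(x\otimes I)$ to be Hurwitz throughout its real ellipsoid. This matrix is singular at $x=(0,2)$, so the certified ball has radius less than $2$.

No quadratic Lyapunov function certifies a radius $r>4\sqrt\nu$. Suppose $\dot V\le0$ on $\{V\le1\}$ and this set contains the ball of radius $r$. Adding to $V$ its image under the symmetry $x_1\mapsto-x_1$ gives $q_1x_1^2+q_2x_2^2$, with $q_2\le2/r^2$, which is also nonincreasing on its unit sublevel set. That set contains a point with $x_2=2$ and $q_1x_1^2=\frac12$. The derivative there is $1-8q_2(\nu-2)>0$, a contradiction.

In contrast, the ball of radius $\nu/2$ is safe with $M=2\nu$ and $\mu=\frac1{16}$. Indeed, $\frac d{dt}|x_2|\le-\frac\nu2|x_2|+\mu$ while $|x_2|\le\nu/2$. So $|x_2|\le\min\{\frac\nu2,\frac\nu2e^{-\nu t/2}+\frac18\}$, and then $|x_1|\le e(\frac\nu2+\frac1{14})$. For fixed $\delta$, Corollary~\ref{cor:test} certifies a radius proportional to $\nu$, which is the true scaling.

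\subsection{Local Stability Analysis: A System Invisible to Real Sampling}

The system $\dot x_1=-x_1+x_1^2-x_2^2$, $\dot x_2=-x_2+2x_1x_2$ is $\dot z=-z+z^2$ with $z=x_1+ix_2$. Its real ROA is the plane minus the ray $[1,\infty)\times\{0\}$. Real initial states drawn from any density converge with probability one, although the largest centered ball in $\roa$ has radius one. For every larger ball, each run in Corollary~\ref{cor:test} fails with probability at least $1/e$.

\subsection{Scalability: The Stacked System from~\cite{EH}}

The timing study in~\cite{EH} stacks copies of a two-state system and reports a solution time growing like $n^{5.91}$. Stacking leaves $\kappa$, $\alpha$, $\|A\|$ and $\|H\|$ unchanged, and $\mathrm{nnz}=O(n)$. Repeating a two-state solution of~\eqref{eq:pet} gives a Petersen ellipsoid that is admissible with $M=O(\sqrt n)$ and constant $\mu$. For fixed $\delta$, Corollary~\ref{cor:test} certifies it up to a factor $O(\sqrt{\ln n})$ in $O(n^{3/2}\ln^7n)$ operations. The test makes no use of the decoupling, so the same count holds for coupled sparse systems that obey the same bounds.

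\section{Conclusions}

For a quadratic system with a Hurwitz linear part, the radius of the largest safe complex ellipsoid can be approximated within $O(\sqrt n)$ without a Lyapunov function, at a cost polynomial in the dimension, the stiffness ratio and the logarithm of the margin. The method is never far behind admissible Petersen ellipsoids, and the underlying test can exceed every quadratic Lyapunov function by an unbounded factor. The real verification problem is NP-hard for every polynomial gap.

Our constants are not optimized, and Corollary~\ref{cor:volume} is informative only for very large $n$. The shape optimization has a much larger operation count than the verification test. We have not studied rounding errors or carried out numerical experiments. It remains open whether the factor $\sqrt n$ can be improved, and whether the feedback gain can be optimized with a similar guarantee.

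\end{document}
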